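\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Ex{\mathbf{E}}
\def\UU{\mathbb{U}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\dd{{\rm d}}
\def\vt{\vartheta}
\def\tr{\operatorname{tr}}
\def\Cov{\operatorname{Cov}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On Efficient Frequency Estimation for Signals with Arbitrary Ergodic Random Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A harmonic signal is multiplied by a hidden stationary process and observed in white Gaussian noise during a time $T\to\infty$. The amplitude may be any real ergodic process of finite variance whose spectrum lies below the carrier frequency. No Gaussian, Markov or mixing assumption is made. We prove that the model is locally asymptotically normal in the frequency at the rate $T^{3/2}$, that the Fisher information is proportional to the power of the optimal nonlinear smoother of the amplitude, and that the maximum likelihood estimator is asymptotically efficient. We then construct one estimator, which does not use the law of the amplitude and is efficient for all these laws. For Gaussian amplitudes of known law, including the Ornstein--Uhlenbeck process, efficiency of the maximum likelihood estimator is proved for every spectral density and every smooth nonconstant periodic carrier.
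\end{abstract}

\section{Introduction}

A receiver that measures a Doppler shift seldom knows the amplitude of the incoming wave, which fluctuates because of fading or because it carries a message. One would like to know how accurately the frequency can be measured in this situation, and how much must be known about the fluctuations in order to reach that accuracy.

The observations $X^T=(X_t,0\le t\le T)$ are
\begin{align}
\label{model}
\dd X_t=f(\vt t)\,Y_t\,\dd t+\sigma\,\dd W_t,\qquad X_0=0,\qquad 0\le t\le T.
\end{align}
Here $f$ is a known $2\pi$-periodic function, $\sigma>0$ is known, $W$ is a Wiener process, and the real process $Y$ is independent of $W$ and is not observed. The unknown parameter is the angular frequency $\vt\in\Theta=(\alpha,\beta)$, $0<\alpha<\beta<\infty$. We work under either of two conditions.

{\bf Condition ${\cal A}$.} {\it The carrier is $f(t)=\sqrt2\cos t$. The process $(Y_t,t\in\RR)$ is continuous, strictly stationary and ergodic, $0<\Ex Y_0^2<\infty$, and the spectral measure of $t\mapsto\Ex Y_0Y_t$ is carried by $[-B,B]$. Moreover, $B<\alpha$ and $\beta<3\alpha$.}

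The last two inequalities say that the bandwidth is smaller than the carrier frequency, and that the frequency is known in advance to within 50 per cent.

{\bf Condition ${\cal B}$.} {\it The function $f$ is nonconstant and twice continuously differentiable. We have $Y=Y^\circ+Y^\bullet$, where the two terms are jointly Gaussian, $\Ex\int_0^\infty (Y^\bullet_t)^2\dd t<\infty$, and $Y^\circ$ is centered and stationary with}
\begin{align*}
\Ex Y^\circ_0Y^\circ_t=\frac1{2\pi}\int_\RR e^{i\lambda t}S(\lambda)\,\dd\lambda,\qquad 0<\int_\RR S(\lambda)\,\dd\lambda<\infty .
\end{align*}

{\bf Example 1.} Let $Y_t=\sum_j a_j\,\chi(t-j-U)$. Here $\chi\ne0$ is a rapidly decreasing pulse with spectrum in $[-B,B]$, the delay $U$ is uniform on $[0,1]$, and $(a_j)$ is a nonzero stationary ergodic sequence of finite variance, independent of $U$. This amplitude is admitted by ${\cal A}$. The symbols may come from a code with arbitrarily long memory.

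{\bf Example 2.} The Ornstein--Uhlenbeck (O-U) process $\dd Y_t=-aY_t\dd t+b\,\dd V_t$, stationary or started at a point, is admitted by ${\cal B}$, with $S(\lambda)=b^2/(a^2+\lambda^2)$. So are Gaussian processes whose spectral densities have poles, zeros or jumps.

Let $\pi_Y$ be the law of $Y$. The likelihood ratio with respect to pure noise is
\begin{align*}
V(\vt,X^T)=\int\exp\Big\{\frac1{\sigma^2}\int_0^Tf(\vt t)y_t\,\dd X_t-\frac1{2\sigma^2}\int_0^Tf(\vt t)^2y_t^2\,\dd t\Big\}\,\pi_Y(\dd y),
\end{align*}
and the maximum likelihood estimator (MLE) $\hat\vt_T$ is a point of its maximum on $[\alpha,\beta]$.

Our starting point is the work of Chernoyarov and Kutoyants \cite{CK}. They posed the problem for a cosine with a stationary Gaussian amplitude. For the O-U amplitude they distinguished three asymptotics: small noise in both equations, small noise in the observations only, and $T\to\infty$. They treated the second one for positive $f$, where the error is of order $\sqrt\sigma$. They singled out $T\to\infty$ as the case of greatest interest and left it for later work. They also pointed to the need for an estimator equivalent to the MLE that avoids filtering at every value of $\vt$. The present work concerns these two questions.

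For a deterministic periodic signal the large time theory is well developed. The rate $T^{3/2}$ and the efficiency of the MLE are in Ibragimov and Has'minskii \cite{IH}. Golubev \cite{Go} obtained efficiency for a signal of unknown shape; see also \cite{Ca,Se}, and \cite{HK} for observed diffusions. For random amplitudes much is known in the discrete time complex model. Cram\'er--Rao bounds were computed for Gaussian amplitudes \cite{ZG,GNS} and for independent symbols \cite{Co}. For coded symbols the score and the bound were expressed through posterior symbol probabilities \cite{NSM}. Frequency domain information formulas for cyclostationary sequences of known period are given in \cite{DA}. The least squares estimator of Besson and Stoica \cite{BS} needs no model of the amplitude and has the rate $T^{3/2}$, but in general it is not efficient. We know of no earlier result that a bound is attained for a general dependent non-Gaussian amplitude, even when its law is known. The usual theorems on local asymptotic normality (LAN) with hidden variables require independence \cite{LY88} or a Markov structure with forgetting \cite{BRR}.

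To describe the answer under ${\cal A}$, consider the channel without carrier and its optimal smoother,
\begin{align}
\label{base}
\dd X^0_t=Y_t\,\dd t+\sigma\,\dd W_t,\quad t\in\RR,\qquad \hat Y_t=\Ex\big(Y_t\,|\,X^0_s,\ s\in\RR\big),
\end{align}
where $X^0_0=0$. Our main result is that the model \eqref{model} is LAN and
\begin{align}
\label{main}
T^{3/2}(\hat\vt_T-\vt)\Longrightarrow{\cal N}(0,{\rm I}^{-1}),\qquad
{\rm I}=\frac{\Ex\hat Y_0^2}{3\sigma^2}=\frac{\Ex Y_0^2-\Ex(Y_0-\hat Y_0)^2}{3\sigma^2}
\end{align}
(Theorem \ref{T1}), and that this optimal limit is reached by an estimator which knows nothing about $Y$ except the bound $B$ (Theorem \ref{T2}). Thus ignorance of the law of the amplitude costs nothing asymptotically. Mixing is replaced in the proofs by Lemma \ref{L3}: for every stationary signal in Gaussian noise, at every noise level, distant values are nearly uncorrelated under the posterior law.

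Theorem \ref{T3} gives LAN and efficiency of the MLE under ${\cal B}$, and so contains the large time problem of \cite{CK}. For the cosine we compute the information by a continued fraction and find its order for small noise.

In the next section we give a criterion for efficiency of the MLE and reduce the model under ${\cal A}$ to discrete time.

\section{Auxiliary results}

Dividing $X$ and $Y$ by $\sigma$, we take $\sigma=1$ in all constructions and proofs, except in the proof of Corollary \ref{C1}. Positive constants $c,C$ may change from line to line. They may depend on the model and on the true value $\vt$, but not on $T$. Put
\begin{align*}
\vt_u=\vt+uT^{-3/2},\qquad Z_T(u)=\frac{V(\vt_u,X^T)}{V(\vt,X^T)},\qquad u\in\UU_T=\{u:\vt_u\in[\alpha,\beta]\}.
\end{align*}
The family of laws $\Pb_\vt$ of $X^T$ is LAN at $\vt$ with information ${\rm I}$ if, under $\Pb_\vt$ and for each $u$,
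\begin{align}
\label{lan}
\ln Z_T(u)=u\Delta_T-\frac{u^2}2\,{\rm I}+o_P(1),\qquad \Delta_T\Longrightarrow{\cal N}(0,{\rm I}).
\end{align}
An estimator $\bar\vt_T$ is then called {\it asymptotically efficient} if $T^{3/2}(\bar\vt_T-\vt_{u_T})\Rightarrow{\cal N}(0,{\rm I}^{-1})$ under $\Pb_{\vt_{u_T}}$ for every bounded family $u_T$. By H\'ajek's convolution theorem this is the best limit law of a regular estimator \cite[Ch.~8]{vdV}. The first lemma is a variant of the method of \cite{IH}.

\begin{lemma}
\label{L1}
Let ${\cal A}$ or ${\cal B}$ hold, and let \eqref{lan} hold with ${\rm I}>0$. Suppose that for every $\varepsilon>0$ there are events $\Omega_T$ with $\liminf\Pb_\vt(\Omega_T)\ge1-\varepsilon$ and constants $u_0,c,C$ such that for large $T$
\begin{align}
\label{tail}
\rho(u):=\Ex_\vt\big[{\bf 1}_{\Omega_T}Z_T(u)^{1/2}\big]\le Ce^{-c(u^2\wedge T)}+CT^{-4},\qquad u\in\UU_T,\ |u|\ge u_0 .
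\end{align}
Then $T^{3/2}(\hat\vt_T-\vt)=\Delta_T/{\rm I}+o_P(1)$, and the MLE is asymptotically efficient.
\end{lemma}

{\bf Proof.} By the stochastic and ordinary Fubini theorems, $V$ has a version that is absolutely continuous in $\vt$, and
\begin{align*}
\partial_\vt\ln V(\vt,X^T)=\Ex_\vt\Big(\int_0^Ttf'(\vt t)Y_t\,\dd W_t\,\Big|\,X^T\Big).
\end{align*}
Since $\Ex\int_0^TY_t^2\dd t\le CT$, we get $\Ex_\vt[Z_T'(u)^2/Z_T(u)]\le C$ on $\UU_T$. Hence $Z_T^{1/2}$ is bounded in probability in the Sobolev space $H^1$ of any compact interval. It is therefore tight in the uniform norm, and \eqref{lan} holds uniformly on compact sets.

The Cauchy--Schwarz inequality gives
\begin{align*}
\Ex_\vt{\bf 1}_{\Omega_T}Z_T(u)^{3/4}\le\rho(u)^{1/2},\qquad
\Ex_\vt{\bf 1}_{\Omega_T}\big|(Z_T^{3/4})'(u)\big|\le C\rho(u)^{1/2}.
\end{align*}
On an interval of length at least one we have $\sup|g|\le\int(|g|+|g'|)$. So for $u_1\ge u_0$ and large $T$
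\begin{align*}
\Ex_\vt\Big[{\bf 1}_{\Omega_T}\sup_{|u|\ge u_1}Z_T(u)^{3/4}\Big]\le C\int_{u_1}^\infty e^{-cu^2/2}\dd u+CT^{3/2}\big(e^{-cT/2}+T^{-2}\big).
\end{align*}
As $Z_T(0)=1$, the point of maximum of $Z_T$ is bounded in probability. The uniform expansion shows that it equals $\Delta_T/{\rm I}+o_P(1)$. Le Cam's third lemma gives efficiency. \qed

\medskip
For the rest of this section ${\cal A}$ holds. Put $\omega=(\alpha+\beta)/2$ and $B_1=B+(\beta-\alpha)/2$. By ${\cal A}$ we can fix a step $\tau$ with
\begin{align*}
\max(B_1,\beta-\alpha)<\pi/\tau<\omega .
\end{align*}
Take a Meyer scaling function $\varphi$. This is a real even Schwartz function whose Fourier transform $\hat\varphi(\lambda)=\int e^{-i\lambda t}\varphi(t)\dd t$ equals $\sqrt\tau$ on $[-B_1,B_1]$, has support in $(-\omega,\omega)$, and satisfies $\sum_j\hat\varphi(\lambda+2\pi j/\tau)^2=\tau$. Both $\tau$ and $\varphi$ depend only on $\alpha,\beta,B$. Set
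\begin{gather*}
\varphi_k(t)=\varphi(t-k\tau),\qquad \psi_k(t)=\sqrt2\,e^{-i\omega t}\varphi_k(t),\\
y_k=\sqrt\tau\,Y_{k\tau},\qquad \nu=(\vt-\omega)\tau,\qquad n=T/\tau .
\end{gather*}
The $\varphi_k$ are orthonormal in $L^2(\RR)$. So is the system of all $\re\psi_k$ and $\im\psi_k$, because the spectrum of $\varphi_j\varphi_k$ does not contain $2\omega$. For the signal $Y^\vt_t=\sqrt2\cos(\vt t)Y_t$ we have
\begin{gather}
\int_\RR\varphi_kY\,\dd t=y_k,\qquad Y=\sum_ky_k\varphi_k,\nonumber\\
\int_\RR\psi_kY^\vt\,\dd t=e^{i\nu k}y_k,\qquad Y^\vt=\sum_k\re\big(\bar\psi_k\,e^{i\nu k}y_k\big).
\label{sampl}
\end{gather}
Indeed, for $|\lambda|\le B_1$ we have $\int e^{i\lambda t}\varphi_k\dd t=\sqrt\tau e^{i\lambda k\tau}$, and Poisson's formula gives $\sum_k\sqrt\tau e^{i\lambda k\tau}\varphi_k(t)=e^{i\lambda t}$. For $|\lambda|\ge\omega$ the integral vanishes. It remains to use the spectral representation of $Y$.

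Let $K$ be one of the sets
\begin{align*}
K^-=\ZZ\cap[\sqrt n,\,n-\sqrt n],\qquad K^+=\ZZ\cap[-\sqrt n,\,n+\sqrt n],
\end{align*}
and let $\Qb_\nu=\Qb_\nu^K$ be the law of
\begin{align}
\label{disc}
z_k=e^{i\nu k}(y_k+\xi_k+i\eta_k),\qquad k\in K,
\end{align}
where all $\xi_k,\eta_k$ are independent ${\cal N}(0,1)$ variables, independent of $Y$. Put
\begin{align*}
m_k=\Ex\big(y_k\,|\,y_j+\xi_j,\ j\in\ZZ\big),\qquad {\rm I}_*=\Ex m_0^2/3 .
\end{align*}

\begin{lemma}
\label{L2}
{\rm(i)} For every $r$, uniformly in $\vt\in[\alpha,\beta]$, the law of the statistics
\begin{align}
\label{stat}
z_k=\int_0^T\psi_k(t)\,\dd X_t,\qquad k\in K^-,
\end{align}
is within $O(T^{-r})$ of $\Qb^{K^-}_\nu$ in total variation.

{\rm(ii)} A Markov kernel not depending on $\vt$ maps $\Qb^{K^+}_\nu$ to within $O(T^{-r})$ of $\Pb_\vt$.

{\rm(iii)} We have $\Pb(y_0=0)=0$ and ${\rm I}_*=\tau{\rm I}>0$, with ${\rm I}$ from \eqref{main}. For $c_k=y_k$ and for $c_k=m_k$,
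\begin{align}
\label{erg}
\frac1n\sum_{k\in K}c_k^2\longrightarrow\Ex c_0^2,\qquad \frac1{n^3}\sum_{k\in K}k^2c_k^2\longrightarrow\frac{\Ex c_0^2}3\qquad\text{in }L^1 .
\end{align}
\end{lemma}

{\bf Proof.} (i) Given $Y$, the vector \eqref{stat} is Gaussian of dimension $O(T)$. If the integrals were taken over $\RR$, then by \eqref{sampl} its law would be that of \eqref{disc}. Since $\varphi$ decreases rapidly, restriction to $[0,T]$ changes each covariance, and each conditional mean in $L^2$, by less than any power of $1/T$.

(ii) Take an independent white noise on $\RR$. Replace its coordinates along $\re\psi_k,\im\psi_k$, $k\in K^+$, by $\re z_k,\im z_k$, and restrict the result to $[0,T]$. Given $Y$, this is white noise plus the sum over $K^+$ of the last series in \eqref{sampl}. The omitted terms have expected norm $O(T^{-r})$ in $L^2[0,T]$. The total variation distance between two shifts of white noise is at most the norm of their difference.

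(iii) The mean square derivatives of $Y$ satisfy $\Ex|Y_0^{(j)}|^2\le B^{2j}\Ex Y_0^2$, so almost every path is an entire function. The invariant event $\{Y\equiv0\}$ has probability zero. Thus the zeros of a path are isolated, and Fubini's theorem with stationarity gives $\Pb(Y_0=0)=0$.

In the channel \eqref{base} we have $\int\varphi_k\dd X^0=y_k+\xi_k$ with $\xi_k=\int\varphi_k\dd W$. The remainder $X^0_t-\sum_k(y_k+\xi_k)\int_0^t\varphi_k$ equals $W_t-\sum_k\xi_k\int_0^t\varphi_k$, which is independent of $(Y,\xi)$. Therefore $m_k=\sqrt\tau\,\hat Y_{k\tau}$, $\hat Y=\sum_km_k\varphi_k$ and ${\rm I}_*=\tau{\rm I}$. Also $\Ex\,m_0(y_0+\xi_0)=\Ex y_0^2>0$, so $m_0\neq0$.

The pair $(Y,\dd W)$ is ergodic, as the product of an ergodic flow and a mixing one. Hence the ergodic theorem applies to both $Y^2$ and $\hat Y^2$. The rapid decrease of $\varphi$ gives
\begin{align*}
\Ex\Big\|{\bf 1}_{[0,T]}\hat Y-\sum_{0<k\le n}m_k\varphi_k\Big\|^2_{L^2(\RR)}=O(1),
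\end{align*}
and likewise for $Y$. By orthonormality this yields the first limit in \eqref{erg}. Summation by parts yields the second. \qed

The sequence $(y_k)$ need not be ergodic. Below we use only its stationarity and Lemma \ref{L2}(iii).

\section{Main result}

\begin{theorem}
\label{T1}
Let condition ${\cal A}$ hold and $\sigma>0$. At every $\vt\in\Theta$ the model \eqref{model} is LAN with the information ${\rm I}=\Ex\hat Y_0^2/(3\sigma^2)>0$. The MLE is consistent, satisfies \eqref{main}, and is asymptotically efficient.
\end{theorem}

{\bf Proof.} We first study the model \eqref{disc}. For $x=(y_k+\xi_k)_{k\in K}$ put
\begin{align*}
\hat y_k(x)=\Ex(y_k\,|\,x),\qquad \Gamma_{jk}=\Cov(y_j,y_k\,|\,x).
\end{align*}
The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and product in $\RR^K$.

\begin{lemma}
\label{L3}
We have $\Ex|\hat y-m|^2=o(n)$ and $\sum_{j,k\in K}\Ex\Gamma_{jk}^2=o(n^2)$.
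\end{lemma}

{\bf Proof.} Let $\delta_L$ be the $L^2$ distance between $m_0$ and $\Ex(y_0\,|\,y_j+\xi_j,\ |j|\le L)$. By martingale convergence $\delta_L\to0$. Consider two nested sets of indices which both contain the window $[k-L,k+L]$. By Pythagoras' theorem, the corresponding conditional expectations of $y_k$ are within $\delta_L$ of each other in $L^2$. Taking the sets $K$ and $\ZZ$ proves the first assertion.

Now let the window lie in $K$, and let $j\in K$ be outside it. Put ${\cal F}=\sigma(x_l,\ l\in K\setminus\{j\})$ and $b=y_k-\Ex(y_k|{\cal F})$. The same remark gives $\Ex[\Ex(b|x)^2]\le\delta_L^2$. With $\phi$ the standard normal density, define
\begin{align*}
p(t)=\Ex\big(\phi(t-y_j)\,|\,{\cal F}\big),\qquad g(t)=\Ex\big(b\,\phi(t-y_j)\,|\,{\cal F}\big).
\end{align*}
The variable $\xi_j$ is independent of $(y,{\cal F})$. So $p$ is the density of $x_j$ given ${\cal F}$, and by Bayes' formula
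\begin{align*}
\Ex(b\,|\,x)=\frac{g(x_j)}{p(x_j)},\qquad \Ex(b\,\xi_j\,|\,x)=-\frac{g'(x_j)}{p(x_j)} .
\end{align*}
With norms in $L^1(\RR)$, it follows that
\begin{align*}
\Ex\|g\|\le\delta_L,\qquad \Ex\|g'\|=\Ex|\Ex(b\,\xi_j|x)|,\qquad \Ex\|g''\|\le\|\phi''\|\,\Ex|b|\le C .
\end{align*}
Taylor's formula gives Landau's inequality $\|g'\|\le2r^{-1}\|g\|+\frac r2\|g''\|$ for all $r>0$. Hence $\Ex\|g'\|\le C\sqrt{\delta_L}$. Since $y_j=x_j-\xi_j$,
\begin{align*}
\Gamma_{jk}=-\Ex(b\,\xi_j|x)+\Ex(b|x)\,\Ex(\xi_j|x),\qquad\text{so}\qquad \Ex|\Gamma_{jk}|\le C\sqrt{\delta_L}.
\end{align*}
For all pairs of indices we also have $\Gamma_{jk}=\Cov(\xi_j,\xi_k|x)$, whence $\Ex\Gamma_{jk}^4\le\Ex\xi_0^8$. H\"older's inequality gives $\Ex\Gamma_{jk}^2\le C\delta_L^{1/3}$ for the pairs considered above. The other pairs number $O(Ln)$. Let $n\to\infty$ and then $L\to\infty$. \qed

\medskip
Define the in-phase and quadrature components of the data by
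\begin{align*}
x_k(\nu)+i\,q_k(\nu)=e^{-i\nu k}z_k .
\end{align*}
Under $\Qb_\nu$ we have $x(\nu)=y+\xi$ and $q(\nu)=\eta$. Let $D$ be the diagonal matrix with entries $d_k=kn^{-3/2}$, and put
\begin{align*}
\Lambda_n(\nu)=\big\langle D\hat y(x(\nu)),\,q(\nu)\big\rangle .
\end{align*}

\begin{lemma}
\label{L4}
Let $K=K^\pm$. For any real $\nu_n$ and bounded $v_n$ we have, under $\Qb_{\nu_n}$,
\begin{align*}
\ln\frac{\dd\Qb_{\nu_n+v_nn^{-3/2}}}{\dd\Qb_{\nu_n}}=v_n\Lambda_n(\nu_n)-\frac{v_n^2}2\,{\rm I}_*+o_P(1),\qquad \Lambda_n(\nu_n)\Longrightarrow{\cal N}(0,{\rm I}_*).
\end{align*}
\end{lemma}

{\bf Proof.} Write $v=v_n$ and use the coordinates $x=x(\nu_n)$, $q=q(\nu_n)$. Under the alternative, the vector $(x_k+iq_k)$ is distributed as $(e^{ivd_k}y_k+\xi_k+i\eta_k)$. Since $|e^{ivd_k}-1-ivd_k|\le C/n$, this law is within $O(n^{-1/2})$ in total variation of the first of the two laws
\begin{align*}
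\Qb':\ \ x=y+\xi,\ \ q=vDy+\eta;\qquad\quad \Qb'':\ \ x=y+\xi,\ \ q=vD\hat y(x)+\eta .
\end{align*}
We show that $\Qb'$ and $\Qb''$ are close. Given $x$, let $e$ and $e'$ be independent copies of $y-\hat y(x)$, and put $\zeta=\langle De,De'\rangle$. The second moment formula for Gaussian mixtures shows that the $\chi^2$ divergence of $\Qb'(\cdot|x)$ from $\Qb''(\cdot|x)$ equals $\Ex(\exp\{v^2\zeta\}|x)-1$. By Lemma \ref{L3},
\begin{align*}
\Ex\zeta^2=\sum_{j,k}d_j^2d_k^2\,\Ex\Gamma_{jk}^2\longrightarrow0 .
\end{align*}
Further, $|\zeta|\le C(|e|^2+|e'|^2)/n$ and $y-\hat y=\Ex(\xi|x)-\xi$. For any fixed $a>0$ the Cauchy--Schwarz and Jensen inequalities give
\begin{align*}
\Ex\exp\{a|e|^2/n\}\le\Ex\exp\{4a|\xi|^2/n\}=(1-8a/n)^{-|K|/2}=O(1).
\end{align*}
Thus $\exp\{v^2\zeta\}$ is bounded in $L^2$ and tends to one in probability. The expected divergence tends to zero, and so does the total variation distance between $\Qb'$ and $\Qb''$.

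Consequently the likelihood ratio in the lemma differs by $o(1)$ in $L^1(\Qb_{\nu_n})$ from
\begin{align*}
\frac{\dd\Qb''}{\dd\Qb_{\nu_n}}=\exp\Big\{v\Lambda_n(\nu_n)-\frac{v^2}2|D\hat y|^2\Big\}.
\end{align*}
Given $x$, the variable $\Lambda_n(\nu_n)$ is ${\cal N}(0,|D\hat y|^2)$. Finally, $|D\hat y|^2\to{\rm I}_*$ in probability by Lemma \ref{L3} and \eqref{erg}. \qed

\medskip
We return to continuous time. The parameter $\vt_u$ corresponds to $\nu+vn^{-3/2}$ with $v=u/\sqrt\tau$, and $v^2{\rm I}_*=u^2{\rm I}$. We use Le Cam's theorem that, for a fixed finite parameter set, weak convergence of experiments is equivalent to convergence in the deficiency distance \cite[Ch.~2]{LY}. Fix a finite set of values of $u$, containing zero. By Lemma \ref{L4} the experiments \eqref{disc} for $K^-$ and for $K^+$ converge to the same Gaussian shift $\{{\cal N}(u{\rm I},{\rm I})\}$. By Lemma \ref{L2}, up to vanishing deficiencies, the experiment \eqref{model} is more informative than the first and less informative than the second. Hence it has the same limit. So the finite-dimensional laws of $\ln Z_T(u)$ converge to those of $u\Delta-u^2{\rm I}/2$, where $\Delta\sim{\cal N}(0,{\rm I})$. This gives \eqref{lan} with $\Delta_T=\ln Z_T(1)+{\rm I}/2$.

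It remains to exclude distant values of the frequency. Ergodicity gives no large deviation bounds, so we use tests whose errors under the alternatives are controlled by the Gaussian noise alone. From now on $K=K^-$. Put $h_0=(\beta-\alpha)\tau<\pi$ and
\begin{align*}
\Phi(\nu)=\sum_{k\in K}q_k(\nu)^2,\qquad H(\nu)=-\frac12\Phi'(\nu)=\sum_{k\in K}k\,x_k(\nu)\,q_k(\nu).
\end{align*}

\begin{lemma}
\label{L5}
For every $\varepsilon>0$ there are positive constants $c,C,\delta,v_0$ such that the event $\Omega_T$ defined by
\begin{align}
&\textstyle\sum_k|z_k|^2\le Cn,\qquad \Phi(\nu)<|K|+cn,\label{e1}\\
&|H(\nu+h)|\ge cn^3|h|\qquad\text{for all }\ v_0n^{-3/2}\le|h|\le\delta/n,\label{e2}\\
&\Phi(\nu+h)\ge|K|+cn\qquad\text{for all }\ \delta/n\le|h|\le h_0\label{e3}
\end{align}
satisfies $\liminf\Qb_\nu(\Omega_T)\ge1-\varepsilon$. For some $c'>0$ and all large $n$,
\begin{align}
\label{alt}
\Qb_{\nu+h}(\Omega_T)\le2\exp\{-c'(n^3h^2\wedge n)\},\qquad v_0n^{-3/2}\le|h|\le h_0 .
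\end{align}
\end{lemma}

{\bf Proof.} We first work under $\Qb_\nu$. By \eqref{erg}, $n^{-1}\sum|z_k|^2\to\Ex y_0^2+2$ in probability. Also $\Phi(\nu)=|K|+O_P(\sqrt n)$. So \eqref{e1} has probability tending to one, for a fixed large $C$ and any $c>0$. Next,
\begin{align*}
\Ex H(\nu)^2=O(n^3),\qquad \frac{H'(\nu)}{n^3}=\frac1{n^3}\sum_kk^2\big(\eta_k^2-(y_k+\xi_k)^2\big)\longrightarrow-\frac{\Ex y_0^2}3
\end{align*}
in probability, and $\sup|H''|\le2n^3\sum|z_k|^2$. Taylor's formula gives \eqref{e2} with limiting probability at least $1-\varepsilon/2$, if $\delta,c$ are small and $v_0$ is large.

Put $r_k=2y_k(\xi_k+i\eta_k)+(\xi_k+i\eta_k)^2$. The identity $2(\im w)^2=|w|^2-\re w^2$ gives
\begin{align}
\label{Phi}
\Phi(\nu+h)-\Phi(\nu)=\sum_ky_k^2\sin^2(hk)+\frac12\re\sum_k(1-e^{-2ihk})\,r_k .
\end{align}
Given $y$, the $r_k$ are independent and centered, with variances $w_k\le C(1+y_k^2)$. We have
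\begin{align*}
\sup_h\Big|\sum_ke^{ihk}r_k\Big|^2\le\sum_k|r_k|^2+2\sum_{1\le l\le n}\Big|\sum_kr_{k+l}\bar r_k\Big| .
\end{align*}
For each $l$ the terms of the inner sum are conditionally orthogonal. So the conditional expectation of the right side is at most $(1+2\sqrt n)\sum w_k$. Hence the last term in \eqref{Phi} is $O_P(n^{3/4})$, uniformly in $h$.

For $\delta/n\le|h|\le h_0$ and some $c_1=c_1(\delta,h_0)>0$,
\begin{align*}
\sum_k\sin^2(hk)\ge\frac12\Big(|K|-\Big|\frac{\sin(|K|h)}{\sin h}\Big|\Big)\ge2c_1n .
\end{align*}
Choose $a>0$ with $\Pb(|y_0|\le a)\le c_1\varepsilon/2$. By Markov's inequality, with probability at least $1-\varepsilon/2$ at most $c_1n$ indices have $|y_k|\le a$. Then the first sum in \eqref{Phi} is at least $a^2c_1n$ for all these $h$. This gives \eqref{e3} for small $c$.

Under $\Qb_{\nu+h}$ the vector $q(\nu+h)$ is standard Gaussian and independent of $x(\nu+h)$. So, given $x(\nu+h)$, the variable $H(\nu+h)$ is centered Gaussian with variance $\sum k^2x_k(\nu+h)^2$. On $\Omega_T$ this variance is at most $Cn^3$. Thus \eqref{e2} implies \eqref{alt} for $|h|\le\delta/n$. For larger $|h|$, \eqref{alt} follows from \eqref{e3}, because $\Phi(\nu+h)$ has the $\chi^2$ law with $|K|$ degrees of freedom. \qed

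\medskip
Evaluate $\Omega_T$ on the statistics \eqref{stat}. We have $\Ex_\vt[{\bf 1}_{\Omega_T}Z_T(u)^{1/2}]\le\Pb_{\vt_u}(\Omega_T)^{1/2}$. So Lemma \ref{L5} and Lemma \ref{L2}(i) with $r=8$ give \eqref{tail}. Lemma \ref{L1} completes the proof of Theorem \ref{T1}. \qed

\bigskip
We now construct an estimator that does not use the law of $Y$. It consists of a preliminary estimator, a denoiser chosen from the data, and one scoring step.

{\it Preliminary estimator.} Compute the statistics \eqref{stat}. Take a point of minimum of $\Phi$ on $[(\alpha-\omega)\tau,(\beta-\omega)\tau]$; this is the estimator of \cite{BS}. Round it to the nearest point $\bar\nu$ of the grid $n^{-3/2}\ZZ$.

{\it Denoiser.} Let ${\cal G}$ be the countable set of real trigonometric polynomials on $\RR^\ZZ$ that depend on finitely many coordinates and have rational frequencies and coefficients. It is dense in $L^2$ of every probability measure on $\RR^\ZZ$. Enumerate it once and for all, starting with $g=0$. Put
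\begin{align*}
c(g)=1+\sup g^2+\sum_j\sup(\partial_jg)^2,
\end{align*}
and let ${\cal G}_n$ be the longest initial segment with $\sum_{g\in{\cal G}_n}c(g)\le\sqrt n$. For $x\in\RR^K$, extended by zeros, write $g_k(x)=g((x_{k+j})_{j\in\ZZ})$. Take the first $g\in{\cal G}_n$ that minimizes Stein's risk estimate \cite{St}
\begin{align*}
{\cal R}(g,x)=\sum_{k\in K}\Big[g_k(x)^2-2x_kg_k(x)+2\frac{\partial g_k(x)}{\partial x_k}\Big],
\end{align*}
and set $\tilde y_k(x)=g_k(x)$.

{\it Scoring step.} With $\tilde y=\tilde y(x(\bar\nu))$ and the convention $0/0=0$, put
\begin{align}
\label{est}
\nu^\star=\bar\nu+\frac{\sum_kk\,\tilde y_k\,q_k(\bar\nu)}{\sum_kk^2\,\tilde y_k^2},\qquad \vt^\star_T=\omega+\frac{\nu^\star}\tau .
\end{align}

\begin{theorem}
\label{T2}
The estimator $\vt_T^\star$ depends only on $X^T$ and on $\alpha,\beta,B,\sigma$. For every process $Y$ satisfying ${\cal A}$ and every $\vt\in\Theta$, it is asymptotically efficient in the model in which the law of $Y$ is known. In particular,
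\begin{align*}
T^{3/2}(\vt_T^\star-\vt)\Longrightarrow{\cal N}\Big(0,\frac{3\sigma^2}{\Ex\hat Y_0^2}\Big),\qquad
\tau\Big(\sum_kk^2\tilde y_k^2\Big)^{1/2}(\vt_T^\star-\vt)\Longrightarrow{\cal N}(0,1).
\end{align*}
\end{theorem}

{\bf Proof.} By Lemma \ref{L2}(i) we may work in the model \eqref{disc}. We first show that, for $x=y+\xi$,
\begin{align}
\label{den}
\Ex|\tilde y(x)-\hat y(x)|^2=o(n).
\end{align}
Put $\Xi(g)=\sum_k(\xi_kg_k-\partial g_k/\partial x_k)$. Then
\begin{align*}
{\cal R}(g,x)=\sum_k(g_k-y_k)^2-|y|^2-2\,\Xi(g).
\end{align*}
Two Gaussian integrations by parts, with $y$ fixed, give
\begin{align*}
\Ex\,\Xi(g)^2=\Ex\sum_kg_k^2+\Ex\sum_{j,k}\frac{\partial g_k}{\partial x_j}\frac{\partial g_j}{\partial x_k}\le c(g)\,n .
\end{align*}
Therefore $\Ex\max_{{\cal G}_n}|\Xi(g)|\le n^{3/4}$. Each fixed $g\in{\cal G}$ belongs to ${\cal G}_n$ for large $n$, and then
\begin{align*}
\Ex|\tilde y-y|^2\le\sum_k\Ex(g_k-y_k)^2+4n^{3/4}.
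\end{align*}
By stationarity the sum on the right is $n\,\Ex[g((y_j+\xi_j)_{j\in\ZZ})-y_0]^2+o(n)$. Since ${\cal G}$ is dense,
\begin{align*}
\limsup n^{-1}\Ex|\tilde y-y|^2\le\Ex(m_0-y_0)^2 .
\end{align*}
On the other hand, $\tilde y$ is a function of $x$, so
\begin{align*}
\Ex|\tilde y-y|^2=\Ex|\tilde y-\hat y|^2+\Ex|\hat y-y|^2\ge\Ex|\tilde y-\hat y|^2+|K|\,\Ex(m_0-y_0)^2 .
\end{align*}
This proves \eqref{den}.

Replace $\bar\nu$ in \eqref{est} by a deterministic $\nu_n=\nu+v_nn^{-3/2}$ with bounded $v_n$. Under $\Qb_{\nu_n}$ the vector $q(\nu_n)$ is standard Gaussian and independent of $x(\nu_n)$. So \eqref{den} gives
\begin{align}
\label{step}
|D\tilde y|^2={\rm I}_*+o_P(1),\qquad \langle D\tilde y,q(\nu_n)\rangle=\Lambda_n(\nu_n)+o_P(1).
\end{align}
By Lemma \ref{L4} the measures $\Qb_{\nu_n}$ and $\Qb_\nu$ are mutually contiguous, so \eqref{step} also holds under $\Qb_\nu$. Now expand $\ln(\dd\Qb_{\nu_n+n^{-3/2}}/\dd\Qb_{\nu_n})$ by Lemma \ref{L4}, once at $\nu_n$ and once at $\nu$. Comparing the two expansions gives
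\begin{align*}
\Lambda_n(\nu_n)=\Lambda_n(\nu)-v_n{\rm I}_*+o_P(1).
\end{align*}
Consequently, under $\Qb_\nu$,
\begin{align}
\label{lin}
n^{3/2}(\nu^\star-\nu)=v_n+\frac{\langle D\tilde y,q(\nu_n)\rangle}{|D\tilde y|^2}=\frac{\Lambda_n(\nu)}{{\rm I}_*}+o_P(1).
\end{align}

On the event $\Omega_T$ of Lemma \ref{L5}, relations \eqref{e1} and \eqref{e3} place the point of minimum of $\Phi$ within $\delta/n$ of $\nu$. For large $n$ it is an interior point, so $H$ vanishes there. By \eqref{e2} it is then within $v_0n^{-3/2}$ of $\nu$. Thus, with limiting probability at least $1-\varepsilon$, the estimator $\bar\nu$ coincides with one of a bounded number of deterministic sequences $\nu_n$ of the above form. Hence \eqref{lin} and the first relation in \eqref{step} hold for the actual estimator. Le Cam's third lemma finishes the proof, because $T^{3/2}(\vt_T^\star-\vt)=\sqrt\tau\,n^{3/2}(\nu^\star-\nu)$ and ${\rm I}_*=\tau{\rm I}$. \qed

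\bigskip
We turn to condition ${\cal B}$. The shifted copies of the spectrum of $Y$ may now overlap, and there need not be a component of the data that is pure noise. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the operator, trace and Hilbert--Schmidt norms. For bounded self-adjoint $F,G$ and a trace class operator $R\ge0$, put
\begin{align}
\label{M}
\Sigma=1+FRF,\qquad M(R)=\Sigma^{-1/2}(GRF+FRG)\Sigma^{-1/2}.
\end{align}
Let $f(t)=\sum_jf_je^{ijt}$. Denote by ${\bf M}(\lambda)$ the operator \eqref{M} on $\ell^2(\ZZ)$ built from the matrices
\begin{align*}
{\bf F}=(f_{j-k}),\qquad {\bf G}=\big(i(j-k)f_{j-k}\big),\qquad {\bf R}(\lambda)=\sigma^{-2}\operatorname{diag}\big(S(\lambda+j\vt)\big).
\end{align*}

\begin{theorem}
\label{T3}
Let condition ${\cal B}$ hold and $\sigma>0$. At every $\vt\in\Theta$ the model \eqref{model} is LAN with the information
\begin{align}
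\label{IG}
{\rm I}={\rm I}(S)=\frac1{12\pi}\int_0^\vt\|{\bf M}(\lambda)\|_2^2\,\dd\lambda\in(0,\infty).
\end{align}
The MLE is consistent and asymptotically efficient. In particular, $T^{3/2}(\hat\vt_T-\vt)\Rightarrow{\cal N}(0,{\rm I}^{-1})$.
\end{theorem}

{\bf Proof.} The absence of conditions on $S$ is due to the following continuity property.

\begin{lemma}
\label{L6}
We have $\|M(R)\|_2^2\le4\|G\|^2\|R\|_1$. For trace class $R,R',R''\ge0$,
\begin{align*}
\|M(R)-M(R')\|_2^2\le C\big(\|R-R''\|_1+(1+\|R''\|)\,\|R-R'\|_1\big),
\end{align*}
where $C$ depends only on bounds for $\|F\|$ and $\|G\|$.
\end{lemma}

{\bf Proof.} Put $a=R^{1/2}$, $U_1=\Sigma^{-1/2}$ and $U_2=U_1Fa$, and use primes for the objects built from $R'$ and $R''$. The operators $U_1,U_2$ are contractions, and $M(R)$ is the sum of $U_1GaU_2^*$ and its adjoint. This gives the first bound.

The operators $U_1$ and $U_2$ are blocks of $(1+A^2)^{-1/2}$ and $A(1+A^2)^{-1/2}$, where $A=\left(\begin{smallmatrix}0&Fa\\aF&0\end{smallmatrix}\right)$. A Lipschitz function of a self-adjoint operator is Lipschitz in the Hilbert--Schmidt norm. Hence $\|U_j-U_j'\|_2\le C\|a-a'\|_2$. Writing $a=a''+(a-a'')$, we obtain
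\begin{align*}
\|U_1GaU_2^*-U_1'Ga'U_2'^*\|_2\le C\big(\|a-a''\|_2+(1+\|a''\|)\,\|a-a'\|_2\big).
\end{align*}
It remains to apply the Powers--St\o rmer inequality $\|a-a'\|_2^2\le\|R-R'\|_1$ \cite{PS}. \qed

\medskip
From now on $R$ is the covariance operator of $Y$ in $L^2[0,T]$, and $F,G$ are the operators of multiplication by $f(\vt t)$ and $(t/T)f'(\vt t)$. Let $R^\circ$ be the covariance operator of $Y^\circ$. We shall use a consequence of the Cauchy--Schwarz inequality. If two processes have mean square norms $O(T)$ and their difference has mean square norm $d$, then their covariance operators differ by $O(\sqrt{Td})$ in trace norm. In particular $\|R-R^\circ\|_1=O(\sqrt T)$.

For an integer $N$ put $\ell=2\pi N/\vt$ and $\lambda_j=j\vt/N$. On the cell of length $\vt/N$ centered at $\lambda_j$, let $S_N$ be the mean of $S$ over the cell if $|j|\le N^2$, and zero otherwise. Then $S_N\to S$ in $L^1$. Cut $[0,T]$ into consecutive blocks of length $\ell$. Let $R_N$ be the block diagonal operator which on each complete block has the eigenfunctions $e^{i\lambda_jt}$ and eigenvalues $S_N(\lambda_j)$, and which vanishes on the remainder. Its norm is at most $C_N$ and its rank is at most $C_NT$.

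\begin{lemma}
\label{L7}
We have $\varepsilon_N:=\limsup_{T\to\infty}T^{-1}\|R-R_N\|_1\to0$ as $N\to\infty$. Moreover, $\|R\|=o(T)$ and $T^{-1}\|M(R)\|_2^2\to2\,{\rm I}(S)<\infty$.
\end{lemma}

{\bf Proof.} Both $R^\circ$ and $R_N$ depend linearly on $S$, with trace norms at most $T\int|S|/2\pi$. So for the first assertion it suffices to take $S=\hat\chi^2$, where $\chi$ is real and even and $\hat\chi$ is smooth with compact support. In this case the eigenvalues of $R_N$ may be replaced by $S(\lambda_j)$, at a cost $O(T/N)$ in trace norm.

Now $R^\circ$ is the covariance of the convolution of $\chi$ with white noise. On each block, convolve $\chi$ instead with the periodic extension of the noise in that block. The resulting process has the covariance $R_N$. The variance of the difference of the two processes decreases rapidly with the distance from the ends of the block, so its integral over a complete block is bounded uniformly in $\ell$. Hence $\varepsilon_N=O(N^{-1/2})$ for such $S$. The first assertion follows, and it implies $\|R\|=o(T)$.

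In $M(R_N)$ replace the factor $t/T$ in $G$ by its value at the left end of each block. By the first bound of Lemma \ref{L6} the error is $o(\sqrt T)$ in the norm $\|\cdot\|_2$. The Fourier basis of a block splits into $N$ residue classes of $j$ modulo $N$. On the class $r$, the multiplications by $f(\vt t)$ and $f'(\vt t)$ and the operator $R_N$ have the matrices ${\bf F}$, ${\bf G}$ and ${\bf R}(\lambda_r)$, with $S_N$ in place of $S$. Write ${\bf M}_N$ for the corresponding operator \eqref{M}. A block starting at $t$ thus contributes
\begin{align*}
\frac{t^2}{T^2}\sum_{r=0}^{N-1}\|{\bf M}_N(\lambda_r)\|_2^2=\frac{t^2}{T^2}\,\frac\ell{2\pi}\int_0^\vt\|{\bf M}_N(\lambda)\|_2^2\,\dd\lambda=\frac{t^2}{T^2}\,6\ell\,{\rm I}(S_N)
\end{align*}
to the squared norm. Therefore $T^{-1}\|M(R_N)\|_2^2\to2\,{\rm I}(S_N)$.

Lemma \ref{L6} with $R'=R_N$ and $R''=R_{N_0}$ gives
\begin{align*}
\limsup_{T\to\infty}T^{-1}\|M(R)-M(R_N)\|_2^2\le C\big(\varepsilon_{N_0}+(1+C_{N_0})\,\varepsilon_N\big).
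\end{align*}
The right side vanishes when $N\to\infty$ and then $N_0\to\infty$. The same lemma, applied to ${\bf R}(\lambda)$ and integrated over $\lambda$, gives ${\rm I}(S)<\infty$ and ${\rm I}(S_N)\to{\rm I}(S)$. \qed

\medskip
Let $F_u$ be multiplication by $f(\vt_ut)$. Under $\Pb_{\vt_u}$ the generalized process $\dd X/\dd t$ is Gaussian, with mean $F_u\Ex Y$ and covariance $\Sigma_u=1+F_uRF_u$. Put
\begin{align*}
M_u=U_1(\Sigma_u-\Sigma)U_1=A_uU_2^*+U_2A_u^*+A_uA_u^*,\qquad A_u=U_1(F_u-F)a,
\end{align*}
and let $\mu_j>-1$ be the eigenvalues of $M_u$.

Fix $u$. Then $F_u-F=uT^{-1/2}G+O(T^{-1})$ in operator norm. The mean changes by $O(T^{-1/2})$ in $L^2[0,T]$. Since $\Sigma_u\ge1$, ignoring this change alters the law by $o(1)$ in total variation. By Lemma \ref{L7}, $\|A_u\|=o(1)$, while $\|A_u\|_2=O(1)$. Hence, with $M=M(R)$,
\begin{align*}
\|M_u\|\to0,\qquad T^{-1/2}\|M\|\to0,\qquad \|M_u-uT^{-1/2}M\|_2\to0 .
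\end{align*}
Let $w$ be the white noise obtained under $\Pb_\vt$ by centering $\dd X/\dd t$ and applying $U_1$. Let $w_j$ be its coordinates in an eigenbasis of $M_u$. The log-likelihood ratio for equal means is
\begin{align*}
\frac12\sum_j\Big[\frac{\mu_jw_j^2}{1+\mu_j}-\ln(1+\mu_j)\Big]=\frac12\sum_j\mu_j(w_j^2-1)-\frac14\sum_j\mu_j^2+o_P(1).
\end{align*}
This gives the expansion \eqref{lan} with $\Delta_T=(\langle w,Mw\rangle-\tr M)/(2\sqrt T)$. The variance of $\Delta_T$ is $\|M\|_2^2/(2T)\to{\rm I}$. Its asymptotic normality follows from $T^{-1/2}\|M\|\to0$ and Lyapunov's theorem.

\begin{lemma}
\label{L8}
For large $T$ and all $u\in\UU_T$ we have $\Ex_\vt Z_T(u)^{1/2}\le e^{-c(u^2\wedge T)}$.
\end{lemma}

{\bf Proof.} A difference of means only decreases the Hellinger affinity of two Gaussian laws. So
\begin{align*}
\Ex_\vt Z_T(u)^{1/2}\le\prod_j\Big(\frac{2\sqrt{1+\mu_j}}{2+\mu_j}\Big)^{1/2}\le\exp\Big\{-c\sum_j(\mu_j^2\wedge1)\Big\}.
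\end{align*}
Put $\kappa=1\wedge(T|\vt_u-\vt|)$, so that $u^2\wedge T=\kappa^2T$ and $\|F_u-F\|\le C\kappa$. If the lemma is false, then $\sum(\mu_j^2\wedge1)=o(\kappa^2T)$ along some sequence $T\to\infty$, $u=u_T\ne0$. Consider
\begin{align*}
\Psi=\kappa^{-1}(F_uRF_u-FRF)=\Sigma^{1/2}(\kappa^{-1}M_u)\Sigma^{1/2}.
\end{align*}
For each $\delta>0$, only $o(T)$ singular values of $\kappa^{-1}M_u$ exceed $\delta$. At most $CT/L$ eigenvalues of $\Sigma$ exceed $1+L$. So at most $2CT/L+o(T)$ singular values of $\Psi$ exceed $(1+L)\delta$. As $L$ and $\delta$ are arbitrary, for each $\delta>0$ only $o(T)$ singular values of $\Psi$ exceed $\delta$.

Write $\Psi=\Psi_N+\Psi'$, where $\Psi_N$ is obtained by replacing $R$ with $R_N$ in the first expression for $\Psi$. Then
\begin{align*}
\|\Psi_N\|\le C_N,\qquad \operatorname{rank}\Psi_N\le C_NT,\qquad \|\Psi'\|_1\le C(\varepsilon_N+o(1))\,T .
\end{align*}
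Arrange the singular values of $\Psi$ in decreasing order. Those exceeding $\delta$ have sum at most $o(T)C_N+\|\Psi'\|_1$. Those with index above $C_NT$ have sum at most $\|\Psi'\|_1$. The others have sum at most $\delta C_NT$. Letting $\delta\to0$ and then $N\to\infty$, we get $\|\Psi\|_1=o(T)$.

On the other hand, put $g=f^2$, which is nonconstant. Replace $R$ by $R^\circ$ and take the trace against multiplication by the sign of $g(\vt_ut)-g(\vt t)$. This gives
\begin{align*}
\frac{\|\Psi\|_1}T\ge\Ex(Y_0^\circ)^2\,b_T-o(1),\qquad b_T=\frac1{\kappa T}\int_0^T|g(\vt_ut)-g(\vt t)|\,\dd t .
\end{align*}
Pass to a subsequence on which $T(\vt_u-\vt)\to d\in[-\infty,\infty]$, and let a bar denote the mean over a period.
\begin{itemize}
\item If $d=0$, then $b_T\to\frac12\overline{|g'|}>0$.
\item If $0<|d|<\infty$, then $\kappa b_T\to\int_0^1\overline{|g(\cdot+sd)-g|}\,\dd s>0$.
\item If $|d|=\infty$, then $\kappa=1$ eventually. Let $k$ be the smallest positive index with a nonzero Fourier coefficient $g_k$. Average $g(\vt_ut)-g(\vt t)$ over $[0,T]$ against $e^{-ik(\vt\wedge\vt_u)t}$. The Fourier series converges absolutely, and every term but one tends to zero. So $\liminf b_T\ge|g_k|>0$.
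\end{itemize}
Each case contradicts $\|\Psi\|_1=o(T)$. \qed

\medskip
By \eqref{lan} and uniform integrability, $\Ex_\vt Z_T(u)^{1/2}\to e^{-u^2{\rm I}/8}$. So Lemma \ref{L8} implies ${\rm I}>0$. Lemma \ref{L1}, with $\Omega_T$ the whole space, completes the proof of Theorem \ref{T3}. \qed

\begin{corollary}
\label{C1}
Let ${\cal B}$ hold with $f(t)=\sqrt2\cos t$. Put $s=S/(2\sigma^2)$, and let $\gamma\ge1$ be the continued fraction defined for almost all $\lambda$ by
\begin{align}
\label{cf}
\gamma(\lambda)=1+\frac{s(\lambda+2\vt)\,\gamma(\lambda+2\vt)}{s(\lambda+2\vt)+\gamma(\lambda+2\vt)} .
\end{align}
Then
\begin{align}
\label{Icos}
{\rm I}=\frac2{3\pi}\int_\RR\frac{s(\lambda)^2\,\dd\lambda}{\gamma(\lambda)\gamma(-\lambda)+s(\lambda)\big(\gamma(\lambda)+\gamma(-\lambda)\big)} .
\end{align}
If $S(\lambda)\asymp(1+|\lambda|)^{-p}$ with $p>1$, then as $\sigma\to0$
\begin{align}
\label{small}
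{\rm I}^{-1/2}\asymp\begin{cases}\sigma^{1/p},&1<p\le\sqrt2,\\ \sigma^{(p+1)/(p+2)},&p\ge\sqrt2.\end{cases}
\end{align}
\end{corollary}

{\bf Proof.} Put $s_j=s(\lambda+j\vt)$. The matrix $\Sigma=1+{\bf F}{\bf R}(\lambda){\bf F}$ has the quadratic form $\sum x_j^2+\sum s_j(x_{j-1}+x_{j+1})^2$. Its derivative at $\theta=0$ under conjugation by $\operatorname{diag}(e^{ij\theta})$ is $\dot\Sigma={\bf GRF}+{\bf FRG}$. Differentiating the inverse in the same way, we find
\begin{align*}
\dot\Sigma_{jk}=i(j-k)\Sigma_{jk},\qquad (\Sigma^{-1}\dot\Sigma\Sigma^{-1})_{jk}=-i(j-k)(\Sigma^{-1})_{jk}.
\end{align*}
Hence $\|{\bf M}(\lambda)\|_2^2=-8\sum_js_j(\Sigma^{-1})_{j-1,j+1}$, and so
\begin{align*}
{\rm I}=-\frac2{3\pi}\int_\RR s(\lambda)\,\big(\Sigma(\lambda)^{-1}\big)_{-1,1}\,\dd\lambda .
\end{align*}
Minimize the quadratic form over all coordinates except $x_{\pm1}$. After alternating the signs of the eliminated coordinates, the result is $\gamma(-\lambda)x_{-1}^2+\gamma(\lambda)x_1^2+s(\lambda)(x_{-1}+x_1)^2$, where
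\begin{align}
\label{var}
\gamma(\lambda)=\min_{v_0=1}\Big\{\sum_{j\ge0}v_j^2+\sum_{j\ge1}s(\lambda+2j\vt)(v_j-v_{j-1})^2\Big\}.
\end{align}
Inverting this $2\times2$ Schur complement gives \eqref{Icos}. Minimizing in \eqref{var} first over $v_2,v_3,\dots$ and then over $v_1$ gives \eqref{cf}. That recursion has only one solution $\gamma\ge1$, since its right side is 1-Lipschitz in $\gamma$ and lies in $[1,1+s(\lambda+2\vt)]$, while $s_j\to0$ for almost all $\lambda$.

For \eqref{small} put $L_0=\sigma^{-2/(p+2)}$ and $L_1=\sigma^{-2/p}$, so that $s(L_0)\asymp L_0^2$ and $s(L_1)\asymp1$. On the three zones $|\lambda|\le L_0$, $L_0<|\lambda|\le L_1$ and $|\lambda|>L_1$, let $l=l(\lambda)$ be the upper integer part of $L_0$, $\sqrt{s(\lambda)}$ and $1$ respectively. We claim that $\gamma(\lambda)\asymp l$.

In the first two zones $s(\lambda+2j\vt)\ge cl^2$ for $1\le j\le l$. Either $v_j\ge1/2$ for all these $j$, or $\sum_{j\le l}(v_j-v_{j-1})^2\ge1/(4l)$. So \eqref{var} is at least $cl$. In the third zone we use $\gamma\ge1$.

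For the upper bound fix a large constant $C_0$. If $|\lambda|\le C_0L_0$, keep $v_j=1$ until $\lambda+2j\vt\ge L_0$, and then decrease it linearly to zero in $\lceil L_0\rceil$ steps. If $|\lambda|>C_0L_0$, decrease it linearly to zero in the first $l$ steps, during which $|\lambda+2j\vt|\ge|\lambda|/2$. In both cases the sum in \eqref{var} is at most $Cl$. This proves the claim.

The integrand in \eqref{Icos} is therefore of order $s/L_0$, $\sqrt s$ and $s^2$ in the three zones. The first zone contributes the order $L_0^{p+1}$ and the third the order $L_1$. The second contributes $O(L_1)$ if $p<2$, and $O(L_0^2\ln L_0)$ if $p\ge2$. Thus
\begin{align*}
{\rm I}\asymp\sigma^{-2(p+1)/(p+2)}+\sigma^{-2/p},
\end{align*}
and the first term is the larger one exactly when $p^2>2$. \qed

\section{Discussions}

Let $Y$ satisfy ${\cal A}$, be centered, and have a spectral density $S$. The optimal smoother is at least as accurate as the linear one. So \eqref{main} gives
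\begin{align*}
{\rm I}\ge\frac1{6\pi\sigma^2}\int_{-B}^B\frac{S(\lambda)^2}{S(\lambda)+\sigma^2}\,\dd\lambda,
\end{align*}
with equality for Gaussian $Y$. The same value follows from \eqref{Icos}, because here $\gamma=1$ on $[-B,B]$. Thus the Gaussian amplitude is the least favorable one with a given spectrum. The limit variance of $\vt_T^\star$ never exceeds the Gaussian bound, and it is strictly smaller whenever the optimal smoother is nonlinear.

Lemmas \ref{L3}--\ref{L5} and the proof of Theorem \ref{T2} apply directly to the discrete complex model \eqref{disc} of the signal processing literature. There $(y_k)$ may be any real stationary ergodic sequence with finite variance and $\Pb(y_0=0)=0$, and $\nu$ may range over any interval of length less than $\pi$. No condition on the spectrum is needed.

Lemma \ref{L3} is related to overlap concentration in Bayesian inference. That property is usually obtained after a small perturbation of the channel \cite{BP}, or at points where the free energy is differentiable \cite{CI}. Here stationarity gives the required decorrelation at every noise level. The scheme of Theorem \ref{T2} follows Le Cam's discretized one-step method and the adaptive estimators of Stone \cite{Sto} and Bickel \cite{Bi}. A one-step approach to the present model was suggested in \cite{CK}. The use of sliding windows is borrowed from universal denoising \cite{We}. No sample splitting is needed, because the denoiser uses only the in-phase component, which is independent of the quadrature component.

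By \eqref{small}, for the cosine with an O-U amplitude ($p=2$) the error is of order $\sigma^{3/4}T^{-3/2}$. For the second order equation considered in \cite{CK} ($p=4$) it is of order $\sigma^{5/6}T^{-3/2}$. So the normalization $T^{3/2}/\sqrt\sigma$, proposed in \cite{CK} for positive $f$, does not extend to the cosine. These are iterated limits, first $T\to\infty$ and then $\sigma\to0$. We have not treated the joint limit.

All results concern convergence in distribution for a fixed law of $Y$ and a known initial phase. We claim neither convergence of moments nor uniformity over all ergodic laws. Non-Gaussian amplitudes whose spectrum extends beyond the carrier frequency, and adaptation to an unknown $S$ under ${\cal B}$, are not covered here.

\end{document}
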